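# Necessary and sufficient step sizes for the shrinking projection method for nonexpansive and nonspreading mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the step sizes $t_n\in[0,1]$ for which the hybrid method, in its shrinking projection form, converges strongly to a fixed point in all Hilbert spaces and for every mapping of a given class that has one. The exact condition is $\sum t_n=\infty$ for nonexpansive mappings, $\sum t_n^{2/(1+\theta)}=\infty$ for $\theta$-Hölder nonspreading mappings, and $\sum t_n^2=\infty$ for general nonspreading mappings. These are cases of one criterion, valid for every concave modulus of continuity and every sequence of step sizes.

For finite families of nonspreading mappings and inverse strongly monotone variational inequalities with a common solution, it suffices that no sequence of weights is square summable. This is necessary for the weight of the nonspreading part. When that weight is bounded away from zero, it is also necessary for each nonincreasing weight of a variational inequality.

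**Keywords:** nonspreading mapping; shrinking projection method; control condition; variational inequality; *S*-mapping

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We write $F(T)$ for the fixed point set of $T:C\to C$. The mapping $T$ is *nonexpansive* if it is 1-Lipschitz. It is *quasi-nonexpansive* if $F(T)\neq\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for $x\in C$ and $p\in F(T)$. Following Kohsaka and Takahashi [1], we call $T$ *nonspreading* if

$$2\|Tx-Ty\|^2\le\|Tx-y\|^2+\|x-Ty\|^2,\quad\forall x,y\in C.$$

Such mappings may be discontinuous.

For $A:C\to H$, the set $VI(C,A)$ consists of the points $u\in C$ with $\langle Au,v-u\rangle\ge0$ for all $v\in C$. Given $\kappa>0$, the mapping $A$ is *$\kappa$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2$ on $C$. We use the notation $a_+=\max\{a,0\}$.

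Hybrid methods go back to Haugazeau [2] and to Nakajo and Takahashi [3]. We study the shrinking projection form, in which $x_1\in C_1=C$ and

$$\begin{cases}C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\\ x_{n+1}=P_{C_{n+1}}x_1,\quad n\ge1.\end{cases}\tag{1.1}$$

For a single mapping, one takes

$$y_n=(1-t_n)x_n+t_nTx_n,\qquad t_n\in[0,1].\tag{1.2}$$

This method was introduced in 2008 by Takahashi, Takeuchi and Kubota.

**Theorem 1.1** (See [4]) *If $T$ is nonexpansive, $F(T)\ne\emptyset$ and $\inf_n t_n>0$, then the sequence given by (1.1) and (1.2) converges strongly to $P_{F(T)}x_1$.*

In 2012, Kangtunyakarn [5] treated finite families in the following setting.

**(A)** The mappings $T_1,\dots,T_N:C\to C$ are nonspreading, each $A_i:C\to H$ is $\kappa_i$-inverse strongly monotone, and

$$\mathfrak F=\bigcap_{i=1}^NF(T_i)\cap\bigcap_{i=1}^NVI(C,A_i)\ne\emptyset.$$

For $1\le i\le N$, put $G_i=P_C(I-\lambda A_i)$, where $0<\lambda<2\min_i\kappa_i$. Let $G_0=S=U_N$ be the $S$-mapping of [6], given by

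$$U_0=I,\qquad U_j=\alpha_1^jT_jU_{j-1}+\alpha_2^jU_{j-1}+\alpha_3^jI,$$

where $\alpha_1^j,\alpha_2^j>0$ and $\alpha_3^j\ge0$ have sum 1. For weights $w_n^i\ge0$ with $\sum_{i=0}^Nw_n^i\le1$, put

$$y_n=x_n+\sum_{i=0}^Nw_n^i(G_ix_n-x_n).\tag{1.3}$$

**Theorem 1.2** (See [5]) *Assume (A), with $\alpha_3^j>0$ for $j<N$. Let $w_n^0=\beta_n$ and $w_n^i=\gamma_n\delta_n^i$ for $i\ge1$, where $\sum_i\delta_n^i=1$. Suppose that each $\{\delta_n^i\}$ has a limit in $(0,1)$, and that $\beta_n$, $\gamma_n$ and $1-\beta_n-\gamma_n$ stay in a compact subset of $(0,1)$. Then the sequence given by (1.1) and (1.3) converges strongly to $P_{\mathfrak F}x_1$.*

Both theorems keep the step sizes away from zero, and Theorem 1.2 does so for the nonspreading and the nonexpansive parts alike. We ask what the method really requires.

For Mann's iteration of a nonexpansive mapping, weak convergence holds under the classical condition $\sum t_n(1-t_n)=\infty$ [7, 8]. For (1.1), Kimura and Takahashi [9] need only $\limsup t_n>0$. The standard estimate $\sum\|x_n-y_n\|^2<\infty$ (compare [10, 11]) shows that $\sum t_n^2=\infty$ is enough. We know of no earlier result that covers square summable step sizes or gives a necessary and sufficient condition.

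Theorem 3.1 gives such a condition. For nonspreading mappings with a fixed point and with modulus of continuity $O(\omega)$, it is

$$\sum_n\rho(t_n)^2=\infty,\qquad\text{where $\rho$ is the inverse function of } r\mapsto r\omega(r).$$

In particular, Theorem 1.1 holds exactly when $\sum t_n=\infty$. With $t_n=1/n$, the method therefore solves every solvable nonexpansive problem. With the same steps it can fail for a continuous nonspreading mapping whose Mann iterates converge in norm.

The main difficulty is to bound $\sum\langle x_n-Tx_n,x_n-x_{n+1}\rangle$. This is a Riemann sum for the line integral of $I-T$, which need not be a gradient. Along a general polygon with square summable sides, such a sum can diverge. We attach to each $C_n$ an implicit curve of Browder's type [12] and show that a new cut changes this curve only near $x_n$. The line integral along the curve then serves as a potential.

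## 2 Preliminaries

We first record some standard facts. The new estimates are Lemmas 2.6 and 2.7.

**Lemma 2.1** *Let $K\subset H$ be nonempty, closed and convex, and let $u,v\in H$ and $z\in K$.*

(a) *$\langle u-P_Ku,z-P_Ku\rangle\le0$ and $\|P_Ku-P_Kv\|^2\le\langle u-v,P_Ku-P_Kv\rangle$.*

(b) *$\|z-P_Ku\|^2\le\|z-u\|^2-\|P_Ku-u\|^2$.*

(c) *Let $h$ be a continuous affine function with $K'=K\cap\{h\le0\}\ne\emptyset$. If $h(P_Ku)\le0$ or $h(P_{K'}u)<0$, then $P_{K'}u=P_Ku$.*

The second case of (c) holds because a local minimizer of a convex function on $K$ is a global one.

**Lemma 2.2** (See [13]) *The nonspreading inequality is equivalent to*

$$\|Tx-Ty\|^2\le\|x-y\|^2+2\langle x-Tx,y-Ty\rangle.$$

As in [14], we call $T$ *fixed-point closed* if $x_n\to x$ and $x_n-Tx_n\to0$ imply $Tx=x$. Continuous mappings have this property. By Lemma 2.2, a nonspreading mapping with a fixed point is both fixed-point closed and quasi-nonexpansive. If $T$ is quasi-nonexpansive, then

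$$F(T)=\bigcap_{x\in C}\{z\in C:\|Tx-z\|\le\|x-z\|\}$$

is closed and convex.

The following is a variant of an example in [15].

**Example 2.3** Suppose that $T:H\to H$ satisfies $\|Tx\|\le1/8$ for all $x$, and $Tx=0$ for $\|x\|\le1/2$. Then $F(T)=\{0\}$ and $T$ is nonspreading. Indeed, if $Tx\ne Ty$, then one of $x,y$ has norm greater than $1/2$, and so

$$2\|Tx-Ty\|^2\le\tfrac18<\left(\tfrac38\right)^2\le\|Tx-y\|^2+\|x-Ty\|^2.$$

**Lemma 2.4** (See [16]) (a) (Kirszbraun) *An $L$-Lipschitz mapping from a subset of $H$ into $H$ has an $L$-Lipschitz extension to $H$.*

(b) *A Lipschitz curve in $H$ is differentiable almost everywhere.*

**Lemma 2.5** *Let $F\subset C$ be nonempty, closed and convex. Suppose that in (1.1) we have $\|y_n-z\|\le\|x_n-z\|$ for all $z\in F$. Then $\{x_n\}$ is well defined. Put*

$$p=P_Fx_1,\qquad d=\|x_1-p\|,\qquad d_n=\bigl(\|x_{n+1}-x_1\|^2-\|x_n-x_1\|^2\bigr)^{1/2}.$$

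*Then*

$$\|x_n-p\|\le d,\qquad\sum_nd_n^2\le d^2,\qquad\|x_n-y_n\|\le2d_n.$$

*Moreover, $\{x_n\}$ converges strongly, and if its limit belongs to $F$, then the limit is $p$.*

*Proof* By induction, $C_n$ is closed, convex and contains $F$. Lemma 2.1(b) gives

$$\|z-x_n\|^2\le\|z-x_1\|^2-\|x_n-x_1\|^2,\quad\forall z\in C_n.$$

Taking $z=p$, we get $\|x_n-p\|\le d$ and $\|x_n-x_1\|\le d$. Taking $z=x_m$ with $m>n$, we see that $\|x_n-x_1\|$ is nondecreasing and that $\{x_n\}$ is Cauchy. Since $x_{n+1}\in C_{n+1}$, we have $\|x_n-y_n\|\le2\|x_n-x_{n+1}\|\le2d_n$. Finally, $p$ is the only point of $F$ within distance $d$ of $x_1$. □

In (1.2), a step with $t_n=0$ changes neither $x_n$ nor $C_n$, so such steps may be deleted. If $t_n>0$, then

$$C_{n+1}=\{z\in C_n:\langle g_n,x_n-z\rangle\ge\tau_n\},\qquad g_n=x_n-Tx_n,\quad\tau_n=\tfrac12t_n\|g_n\|^2.\tag{2.1}$$

The next lemma bounds the total depth of any sequence of cuts of this form. It uses no monotonicity.

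**Lemma 2.6** *Let $u\in H$. Let $\{K_n\}$ be a finite or infinite sequence of nonempty closed convex sets such that*

$$x_n=P_{K_n}u,\qquad K_{n+1}=\{z\in K_n:\langle g_n,x_n-z\rangle\ge\tau_n\},$$

*where $g_n\in H$ and $\tau_n\ge0$. Let $B:K_1\to H$ be $L$-Lipschitz with $L>0$, and let $r_n\ge0$ satisfy*

$$\|x_{n+1}-u\|^2-\|x_n-u\|^2\le r_n^2,\qquad\|g_n-Bx_n\|\le Lr_n.$$

*Put $m_n=\sup\{\|By-g_n\|:y\in K_1,\ \|y-x_n\|\le2r_n\}$, so that $m_n\le3Lr_n$. Then, for every $\varepsilon\ge0$,*

$$\sum_n\Bigl(\tau_n-4Lr_n^2-\frac{2\varepsilon^2}L\Bigr)_+\le\frac1L\Bigl(3\|Bx_1\|^2+2\sum_n(m_n^2-\varepsilon^2)_+\Bigr).\tag{2.2}$$

*In particular,*

$$\sum_n\tau_n\le\frac{3\|Bx_1\|^2}L+22L\sum_nr_n^2.\tag{2.3}$$

*Proof* After dividing $B$, $g_n$, $\tau_n$ and $\varepsilon$ by $L$, we may assume that $L=1$.

First, we define the curves. For $\lambda\in J=[0,1/2]$, the contraction principle gives a unique $z_n(\lambda)\in K_n$ with

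$$z_n(\lambda)=P_{K_n}\bigl(u-\lambda Bz_n(\lambda)\bigr).$$

We have $z_n(0)=x_n$ and $\|z_n(\lambda)-x_n\|\le\lambda\|Bz_n(\lambda)\|$. Hence $\|Bz_n(\lambda)\|\le\|Bx_n\|/(1-\lambda)$. By Lemma 2.1(a) and the Lipschitz property of $B$,

$$(1-\lambda)\|z_n(\mu)-z_n(\lambda)\|^2\le-(\mu-\lambda)\bigl\langle Bz_n(\mu),z_n(\mu)-z_n(\lambda)\bigr\rangle,\quad\forall\lambda,\mu\in J.$$

Thus $z_n$ is Lipschitz. Let $\dot z_n$ be its derivative and put $q_n=-\langle Bz_n,\dot z_n\rangle$. Almost everywhere,

$$q_n\ge(1-\lambda)\|\dot z_n\|^2\ge\tfrac12\|\dot z_n\|^2.\tag{2.4}$$

Since also $q_n\le\|Bz_n\|\|\dot z_n\|$, we obtain $q_n\le\|Bx_n\|^2(1-\lambda)^{-3}$. Therefore

$$\int_Jq_1\,d\lambda\le\tfrac32\|Bx_1\|^2.\tag{2.5}$$

Next, we compare two consecutive curves. Fix $n$ and put $h(z)=\tau_n-\langle g_n,x_n-z\rangle$. Since $h(x_n)\ge0$, Lemma 2.1(c) gives $h(x_{n+1})=0$. Hence $h(z)=\langle g_n,z-x_{n+1}\rangle$. Consider the relatively open set

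$$O_n=\{\lambda\in J:h(z_n(\lambda))>0\}.$$

Lemma 2.1(c) and the uniqueness of the curves imply that

$$z_{n+1}=z_n\ \text{ on }J\setminus O_n,\qquad h(z_{n+1})=0\ \text{ on }O_n.\tag{2.6}$$

Let $\lambda\in O_n$, and let $y$ be either $z_n(\lambda)$ or $z_{n+1}(\lambda)$. Put $a=\|y-x_n\|$ and $b=\|y-x_{n+1}\|$. Since $x_{n+1}$ belongs to both $K_n$ and $K_{n+1}$, Lemma 2.1(a) yields

$$2\langle u-y,x_{n+1}-y\rangle\le2\lambda\langle By-g_n,x_{n+1}-y\rangle-2\lambda h(y)\le(a+r_n)b-2\lambda h(y).$$

Since $y\in K_n$, Lemma 2.1(b) yields

$$2\langle u-y,x_{n+1}-y\rangle=\|y-u\|^2+b^2-\|x_{n+1}-u\|^2\ge a^2+b^2-r_n^2.$$

Using $(a+r_n)b\le b^2+\frac12(a^2+r_n^2)$, we conclude that

$$\tfrac12a^2+2\lambda h(y)\le\tfrac32r_n^2.$$

As $h(y)\ge0$, this gives $a\le2r_n$. Consequently,

$$\|Bz_n-g_n\|\le m_n\ \text{ and }\ \|Bz_{n+1}-g_n\|\le m_n\ \text{ on }O_n,\qquad h\bigl(z_n(\tfrac12)\bigr)_+\le\tfrac32r_n^2.\tag{2.7}$$

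By (2.6), $\langle g_n,\dot z_{n+1}\rangle=0$ almost everywhere on $O_n$. There, (2.4) and (2.7) give

$$q_{n+1}=-\langle Bz_{n+1}-g_n,\dot z_{n+1}\rangle\le m_n\sqrt{2q_{n+1}}.$$

Two Lipschitz curves have the same derivative almost everywhere on the set where they agree. Hence, almost everywhere,

$$q_{n+1}\le2m_n^2\ \text{ on }O_n,\qquad q_{n+1}=q_n\ \text{ on }J\setminus O_n.\tag{2.8}$$

For the old curve, almost everywhere on $O_n$ we have

$$-\langle g_n,\dot z_n\rangle\le q_n+3r_n\sqrt{2q_n}\le2q_n+\tfrac92r_n^2.$$

The Lipschitz function $h(z_n(\lambda))_+$ equals $\tau_n$ at $\lambda=0$. Integrating its derivative and using (2.7), we get

$$\tau_n=h\bigl(z_n(\tfrac12)\bigr)_+-\int_{O_n}\langle g_n,\dot z_n\rangle\,d\lambda\le4r_n^2+2\int_{O_n}q_n\,d\lambda.\tag{2.9}$$

Finally, put

$$\Phi_n=\int_J(q_n-2\varepsilon^2)_+\,d\lambda,\qquad Q_n=\int_{O_n}(q_n-2\varepsilon^2)_+\,d\lambda.$$

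From (2.9) and (2.8),

$$(\tau_n-4r_n^2-2\varepsilon^2)_+\le2Q_n\le2(\Phi_n-\Phi_{n+1})+2(m_n^2-\varepsilon^2)_+.$$

Summation and (2.5) give (2.2). Taking $\varepsilon=0$ and using $m_n\le3r_n$ gives (2.3). □

**Definition 2.1** A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(0)=0$ and $\omega(r)/r$ is positive and nonincreasing for $r>0$. We allow $\omega(0+)>0$. A mapping $T$ is *$\omega$-continuous* if, on each bounded subset of $C$, it satisfies $\|Tx-Ty\|\le M\omega(\|x-y\|)$ for some $M$. We denote by $\rho$ the inverse function of $r\mapsto r\omega(r)$.

Every nonzero concave modulus of continuity is a modulus in this sense. A modulus is subadditive and is continuous on $(0,\infty)$. Since $\omega(r)\le\omega(cr)\le c\omega(r)$ for $c\ge1$, we have

$$\sqrt c\,\rho(t)\le\rho(ct)\le c\rho(t),\quad\forall c\ge1.\tag{2.10}$$

Hence multiplying $\omega$ by a positive constant affects neither $\omega$-continuity nor the convergence of $\sum\rho(t_n)^2$.

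We now apply Lemma 2.6 at all scales, in the manner of Marcinkiewicz interpolation.

**Lemma 2.7** *Let $T$ be quasi-nonexpansive, $p=P_{F(T)}x_1$ and $d=\|x_1-p\|$. Suppose that $\omega$ is a modulus and*

$$\|(I-T)x-(I-T)y\|\le\omega(\|x-y\|)$$

*on $K=\{x\in C:\|x-p\|\le d\}$. Then the sequence given by (1.1) and (1.2) satisfies*

$$\sum_n\rho\Bigl(\frac{t_n\|x_n-Tx_n\|^2}{356}\Bigr)^2\le18d^2.$$

*Proof* We may assume that $d>0$ and delete the steps with $t_n=0$. We use the notation of (2.1) and Lemma 2.5. Since $x_n\in K$, we have $x_n=P_{K_n}x_1$ with $K_n=C_n\cap K$.

Fix $L\ge L_0=\omega(d)/d$ and put $s=\inf\{r>0:\omega(r)\le Lr\}$. Then $\omega(s)=Ls$, and $\omega(r)\le Lr$ for $r\ge s$. There is an $L$-Lipschitz mapping $B:K\to H$ with

$$Bx_1=g_1,\qquad\|Bx-(I-T)x\|\le2Ls,\quad\forall x\in K.$$

Indeed, if $s=0$, take $B=I-T$. Otherwise, choose a maximal subset of $K$ that contains $x_1$ and whose points have mutual distances at least $s$. On this subset $I-T$ is $L$-Lipschitz. Its extension by Lemma 2.4(a) has the required properties.

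Apply (2.2) with $r_n=\max\{d_n,2s\}$ and $\varepsilon=6Ls$. If $d_n\le2s$, then $m_n\le\varepsilon$. If $d_n>2s$, then $0<\omega(d_n)\le Ld_n$ and

$$m_n\le2\omega(s)+\omega(2d_n)\le4\omega(d_n).$$

Also, $\|g_1\|\le\omega(d)$ and $2\varepsilon^2/L\le18Lr_n^2$. Therefore

$$\sum_n(\tau_n-22Lr_n^2)_+\le\frac1L\Bigl(3\omega(d)^2+32\sum_{n:\,0<\omega(d_n)\le Ld_n}\omega(d_n)^2\Bigr).\tag{2.11}$$

Integrate (2.11) over $[L_0,\infty)$ against $L^{-2}\,dL$. The integral of the right side is at most

$$\tfrac32d^2+16\sum_nd_n^2\le\tfrac{35}2d^2.$$

For the left side, put $\rho_n=\rho(\tau_n/178)$. Since $\tau_n\le\langle g_n,x_n-p\rangle\le d\omega(d)$, we have $\rho_n\le d$. Suppose that $\rho_n>d_n/2$, and let $L_n=\omega(\rho_n)/\rho_n\ge L_0$. For $L\in[L_n,2L_n]$, we have $s\le\rho_n$ and $r_n\le2\rho_n$, so

$$\tau_n-22Lr_n^2\ge178L_n\rho_n^2-176L_n\rho_n^2=2L_n\rho_n^2.$$

Thus the integral of the $n$th term is at least $\rho_n^2$. The indices with $\rho_n\le d_n/2$ contribute at most $d^2/4$ to $\sum\rho_n^2$. Hence $\sum\rho_n^2\le18d^2$. □

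## 3 Main result

**Theorem 3.1** *Let $\omega$ be a modulus and let $\{t_n\}$ be any sequence in $[0,1]$. The following are equivalent.*

(i) *$\sum_{n=1}^\infty\rho(t_n)^2=\infty$.*

(ii) *For all $H$, $C$ and $x_1\in C$, and for every $\omega$-continuous, fixed-point closed, quasi-nonexpansive $T:C\to C$, the sequence given by (1.1) and (1.2) converges strongly to $P_{F(T)}x_1$.*

(iii) *The same conclusion holds for every $x_1\in\ell^2$ and every $\omega$-continuous nonspreading $T:\ell^2\to\ell^2$ with $F(T)\ne\emptyset$.*

*Proof* Assume (i). On bounded intervals, $r$ is at most a constant multiple of $\omega(r)$. Hence Lemma 2.7 applies with $M\omega$ in place of $\omega$, for some $M>0$, and gives

$$\sum_n\rho\Bigl(\frac{t_n\|x_n-Tx_n\|^2}{356M}\Bigr)^2<\infty.$$

By (i) and (2.10), $\liminf_n\|x_n-Tx_n\|=0$. The strong limit of $\{x_n\}$ is therefore a fixed point, and Lemma 2.5 gives (ii). By Lemma 2.2, (ii) implies (iii).

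Now suppose that $\sum\rho(t_n)^2<\infty$. We construct a counterexample to (iii). If $\sum t_n<\infty$, take $T=0$ and $x_1\ne0$. Then $x_{n+1}=(1-t_n/2)x_n$, and the limit is not 0.

We may thus assume that $\sum t_n=\infty$ and, after deleting steps, that all $t_n>0$. We have $t_n\to0$. Moreover, $\omega(r)/r\to\infty$ as $r\to0$, since otherwise $t_n=O(\rho(t_n)^2)$. We normalize $\omega$ so that $\omega(1)\le1/16$.

*First, we divide the indices into blocks.* Call $i$ *good* if

$$t_l\le2(t_i+\dots+t_{l-1}),\quad\forall l>i.$$

If $m$ is not good, there is $m'>m$ with $t_m+\dots+t_{m'-1}<t_{m'}/2$. Then no index in $[m,m')$ is good, and $t_{m'}>2t_m$. Since $\{t_n\}$ is bounded, the chain $m,m',m'',\dots$ ends at the first good index $i>m$. Summing along the chain, we obtain

$$t_m+\dots+t_{i-1}\le t_i\left(\tfrac12+\tfrac14+\cdots\right)=t_i.\tag{3.1}$$

In particular, there are infinitely many good indices. Choose a good index $i_0$ so large that

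$$R:=\prod_{n\le i_0}(1-t_n/2)^{-1}\ge2,\qquad\sum_{n>i_0}\rho(t_n)^2\le288^{-2},$$

and that $3r\le\omega(r)\le1/16$ for $0<r\le\rho(2\sup_{n>i_0}t_n)$.

Let $i_0<i_1<\cdots$ be the consecutive good indices, and put $E_j=\{i_{j-1}+1,\dots,i_j\}$. For $n\in E_j$, define

$$b_n=\min\{t_{i_{j-1}},t_{i_j}\}+\sum_{m\in E_j,\ m<n}t_m,$$

$$\rho_n=\rho(b_n),\qquad\rho_n^+=\rho(b_n+t_n),\qquad\eta_n=\omega(\rho_n)=b_n/\rho_n.$$

Thus $\rho_n^+=\rho_{n+1}$ unless $n=i_j$. From (3.1) and the goodness of $i_{j-1}$,

$$t_n\le t_{i_j},\qquad t_n\le2b_n,\qquad b_n\le2t_{i_j}.\tag{3.2}$$

Hence $3\rho_n\le\eta_n\le1/16$. Applying (2.10) with $c=1+t_n/b_n\le3$, we get

$$\frac{t_n}{3\eta_n}\le\rho_n^+-\rho_n\le\frac{t_n}{\eta_n}.\tag{3.3}$$

*Next, we define the points.* Let $e,e_1,e_2,\dots$ be an orthonormal basis of $\ell^2$. Put $x_1=Re$ and $x_{n+1}=(1-t_n/2)x_n$ for $n\le i_0$, so that $x_{i_0+1}=e$. For $n\in E_j$, put

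$$s_n=-\langle x_n,e_j\rangle,\quad g_n=2e-x_n+\eta_ne_j,\quad\ell_n=\frac{t_n\|g_n\|^2}{2(s_n+\eta_n)},\quad x_{n+1}=x_n-\ell_ne_j.$$

We claim that, for all $n>i_0$,

$$\|x_n-e\|\le\frac1{32},\qquad\frac{t_n}{4\eta_n}\le\ell_n\le\frac{t_n}{\eta_n}.\tag{3.4}$$

Suppose that this holds for all $m$ with $i_0<m<n$. By (3.3), $0<\ell_m\le3(\rho_m^+-\rho_m)$ for these $m$. Summing within blocks gives $0\le s_n\le3\rho_n\le\eta_n$ and

$$|\langle x_n,e_k\rangle|\le3\rho(3t_{i_k})\le9\rho(t_{i_k}),\quad\forall k\ge1.$$

Hence $\|x_n-e\|\le1/32$. Since $g_n-e$ is orthogonal to $e$, we have $1\le\|g_n\|^2\le2$, and (3.4) follows. We also obtain $\ell_n\le2\rho_n\le\eta_n$.

*Next, we show that these points are the required projections.* Put $D_{i_0}=\{z:\langle e,z\rangle\le1\}$. For $n>i_0$, put

$$D_n=\{z:\langle g_n,x_n-z\rangle\ge\tfrac12t_n\|g_n\|^2\}=\{z:\langle g_n,z-x_{n+1}\rangle\le0\}.$$

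Let $n\in E_j$ and $m>n$. The vector $x_m-x_{n+1}$ is a combination of $e_j,e_{j+1},\dots$ with nonpositive coefficients. Also, $\langle g_n,e_j\rangle>0$ and $\langle g_n,e_k\rangle=0$ for $k>j$. Therefore $x_m\in D_n$, and $x_m$ lies on the boundary of $D_n$ if $m=n+1$ or $n=i_j$. Every $x_m$ with $m>i_0$ lies on the boundary of $D_{i_0}$.

Put $v_j=2e-x_{i_{j-1}+1}$, so that $v_1=e$. For $n\in E_j$,

$$2e-x_{n+1}=v_j+(s_n+\ell_n)e_j,\qquad g_n=v_j+(s_n+\eta_n)e_j.$$

Since $\ell_n\le\eta_n$, the vector $2e-x_{n+1}$ lies on the segment $[v_j,g_n]$. By induction on $j$, it is a convex combination of $e,g_{i_1},\dots,g_{i_{j-1}},g_n$. Hence

$$x_1-x_{n+1}=(R-2)e+(2e-x_{n+1})$$

is a nonnegative combination of outer normals of half-spaces whose boundaries contain $x_{n+1}$. It follows that

$$x_{n+1}=P_{D_{i_0}\cap\dots\cap D_n}x_1,\quad\forall n>i_0.\tag{3.5}$$

*Finally, we construct the mapping.* If $m<n$ lie in the same block, then (3.3) and (3.4) give $\rho_n-\rho_m\le4\|x_n-x_m\|$. By subadditivity,

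$$|\eta_n-\eta_m|\le4\omega(\|x_n-x_m\|).\tag{3.6}$$

By (3.2) and (3.4), the last step of each block satisfies

$$\ell_{i_j}\ge\frac{\rho_{i_j}}8\ge\frac{\rho(t_{i_j})}{16}.$$

Let $m\in E_k$ and $n\in E_j$ with $k<j$. Comparing coordinates, we see that $\|x_n-x_m\|$ is at least each of $\ell_{i_k}$, $\ell_{i_{j-1}}$ and $s_n$. Since $\rho_m\le\rho_{i_k}$ and $\rho_n\le\rho(t_{i_{j-1}})+4s_n$, we obtain

$$\max\{\rho_m,\rho_n\}\le20\|x_n-x_m\|.\tag{3.7}$$

Using McShane's extension formula, define

$$\varphi_j(x)=\max_{n\in E_j}\bigl(\eta_n-40\omega(\|x-x_n\|)\bigr)_+,\qquad Wx=\sum_j\varphi_j(x)e_j.$$

We have $|\varphi_j(x)-\varphi_j(y)|\le40\omega(\|x-y\|)$. If $\varphi_j(x)>0$, then $\|x-x_n\|<\rho_n/40$ for some $n\in E_j$. By (3.7), at most one $\varphi_j$ is nonzero at any point. Thus $\|Wx-Wy\|\le80\omega(\|x-y\|)$, and (3.6) gives $Wx_n=\eta_ne_j$ for $n\in E_j$.

Let $\Pi$ be the metric projection onto $\{\|x\|\le1/8\}$, and put

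$$Tx=\Bigl(1-\frac{2|\langle x,e\rangle-1|}{t_{i_0}}\Bigr)_+\,\Pi\bigl(2(x-\langle x,e\rangle e)-Wx\bigr).$$

Both factors are bounded and $\omega$-continuous, so $T$ is $\omega$-continuous. By Example 2.3, $T$ is nonspreading and $F(T)=\{0\}$.

For $n\le i_0$, we have $\langle x_n,e\rangle\ge1+t_{i_0}/2$, so $Tx_n=0$. The method therefore produces $x_1,\dots,x_{i_0+1}$ and $C_{i_0+1}=D_{i_0}$. For $n\in E_j$, the vector $2(x_n-e)-\eta_ne_j$ has norm at most $1/8$, so $x_n-Tx_n=g_n$. By (2.1) and (3.5), the method produces the whole sequence $\{x_n\}$. This sequence eventually stays within $1/32$ of $e$, so (iii) fails. □

The mapping just constructed satisfies $\|Tx\|\le\|x\|/4$. Its Mann iterates with the same steps converge to 0 in norm, because $\sum t_n=\infty$. Adding the hybrid projection can therefore destroy convergence to a fixed point.

**Corollary 3.2** *Let $\{t_n\}\subset[0,1]$. Consider strong convergence of (1.1) and (1.2) to $P_{F(T)}x_1$ for all $H$, $C$ and $x_1$, and for all $T$ of a given class with $F(T)\ne\emptyset$.*

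(a) *For nonexpansive mappings, and also for Lipschitz quasi-nonexpansive mappings, it holds if and only if $\sum t_n=\infty$. For nonexpansive $T$ and arbitrary steps,*

$$\sum_{n=1}^\infty t_n\|x_n-Tx_n\|^2\le100\operatorname{dist}(x_1,F(T))^2.$$

(b) *For nonspreading mappings that are $\theta$-Hölder on bounded sets, where $0<\theta\le1$, it holds if and only if $\sum t_n^{2/(1+\theta)}=\infty$.*

(c) *For nonspreading mappings, and also for continuous nonspreading mappings, it holds if and only if $\sum t_n^2=\infty$.*

*Proof* For (b), take $\omega(r)=r^\theta$. The choice $\omega(r)=r$ gives sufficiency in (a), and $T=0$ gives necessity. The estimate in (a) is (2.3) with $B=I-T$, $L=2$ and $r_n=d_n$.

For (c), take $\omega(r)=1$ for $r>0$. Then $\rho(t)=t$, and every quasi-nonexpansive mapping is $\omega$-continuous. It remains to find a continuous counterexample when $\sum t_n^2<\infty$. Choose positive numbers $a_k\downarrow0$ with $\sum_{t_n<a_k}t_n^2\le8^{-k}$, and put

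$$\omega(r)=\sum_{k\ge1}2^{-k}\min\{1,r/a_k\}.$$

Then $\omega(0+)=0$, and $\rho(t)\le2^kt$ for $t\ge a_k$. Hence

$$\sum_n\rho(t_n)^2\le4\sum_nt_n^2+\sum_k4^{k+1}8^{-k}<\infty,$$

and Theorem 3.1 applies. □

We return to the setting of Theorem 1.2. By Corollary 3.2(a), a single variational inequality needs only a divergent series of weights. Part (c) below shows that this can change when a nonspreading mapping is present.

**Theorem 3.3** *Consider the sequence given by (1.1) and (1.3) under assumption (A).*

(a) *If $\sum_n(w_n^i)^2=\infty$ for $i=0,\dots,N$, then $x_n\to P_{\mathfrak F}x_1$.*

(b) *If $\sum_n(w_n^0)^2<\infty$, this conclusion fails for some data satisfying (A).*

(c) *It also fails for some such data if $\inf_nw_n^0>0$ and, for some $i\ge1$, the sequence $\{w_n^i\}$ is nonincreasing and square summable.*

(d) *Suppose that all $T_j$ are Lipschitz and $w_n^i=t_n\theta_i$, where $\theta_i>0$ and $\sum_{i=0}^N\theta_i=1$. If $\sum t_n=\infty$, then $x_n\to P_{\mathfrak F}x_1$.*

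*Proof* As shown in [5], for $i\ge1$ the mapping $G_i$ is nonexpansive with $F(G_i)=VI(C,A_i)$. We also use the following computation from [5]. For $z\in\bigcap_jF(T_j)$,

$$\|U_jx-z\|^2\le(1-\alpha_3^j)\|U_{j-1}x-z\|^2+\alpha_3^j\|x-z\|^2-\alpha_1^j\alpha_2^j\|T_jU_{j-1}x-U_{j-1}x\|^2.$$

By iteration, there is $c>0$ such that

$$\|Sx-z\|^2\le\|x-z\|^2-c\sum_{j=1}^N\|T_jU_{j-1}x-U_{j-1}x\|^2.$$

If $v_k\to v$ and $v_k-Sv_k\to0$, then every term of this sum tends to zero along $\{v_k\}$. Induction on $j$ gives $T_jv=v$ and $U_jv_k\to v$. Thus $F(S)=\bigcap_jF(T_j)$, and $S$ is quasi-nonexpansive and fixed-point closed.

Quasi-nonexpansiveness of the $G_i$ gives

$$\|x-G_ix\|^2\le2\langle x-G_ix,x-z\rangle,\quad\forall x\in C,\ z\in\mathfrak F,\ 0\le i\le N.\tag{3.8}$$

(a) By (3.8) and Lemma 2.5 with $F=\mathfrak F$,

$$w_n^i\|x_n-G_ix_n\|^2\le2\langle x_n-y_n,x_n-p\rangle\le4d\,d_n.$$

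The right side is square summable, so $\liminf_n\|x_n-G_ix_n\|=0$ for each $i$. Hence the strong limit of $\{x_n\}$ belongs to $\mathfrak F$ and equals $p$.

(d) The mapping $T=\sum_i\theta_iG_i$ is Lipschitz. By (3.8), $F(T)=\mathfrak F$, and $T$ is then quasi-nonexpansive. Apply Corollary 3.2(a).

(b) Take all $A_i=0$, $T_j=I$ for $j<N$, and $T_N=T$. Then (1.3) is (1.2) with $t_n=\alpha_1^Nw_n^0$. Apply Corollary 3.2(c).

(c) Again take $T_j=I$ for $j<N$ and $T_N=T$. Take $\lambda=1$ and $A_k=0$ for $k\ne i$. Write $t_n=w_n^i$ and $s_n=\alpha_1^Nw_n^0\in[s,1]$, where $s>0$. With the basis of $\ell^2$ used above, let

$$C=\{x:\langle x,e_k\rangle\ge0\text{ for all }k\ge1\},\qquad x_1=0.$$

First, we build a barrier. Put $\sigma_1=1$ and $\sigma_{n+1}=\max\{t_{n+1},\sigma_n-\sigma_n^2/4\}$. This sequence is positive and nonincreasing, and $\sigma_n\ge t_n$. For each $n$, either $\sigma_n^2=4(\sigma_n-\sigma_{n+1})$ or $\sigma_n\le\frac43t_{n+1}$. Hence $\sum\sigma_n^2<\infty$. Put

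$$R_1=32/s^2,\qquad R_{n+1}=R_n+\sigma_n^2,\qquad R_\infty=\lim_nR_n.$$

Let $\psi$ interpolate the values $\psi(R_n)=\sigma_n$ linearly, with $\psi=1$ on $(-\infty,R_1]$ and $\psi=0$ on $[R_\infty,\infty)$. Then $\psi$ is nonincreasing and $\frac14$-Lipschitz. Moreover,

$$\sum_{k\le n}(R_k+2\sigma_k-R_{n+1})_+\le8.\tag{3.9}$$

To see this, let $m$ be the first index with a positive term, if there is one. Then $\sum_{k=m}^n\sigma_k^2<2\sigma_m$, and the Lipschitz bound gives $\sigma_k\ge\sigma_m/2$ for $m\le k\le n$. Thus $\sum_{k=m}^n\sigma_k\le4$, which implies (3.9).

Next, run (1.1) with

$$y_n=x_n+t_ne+s_n\psi(u_n)(e+e_n),\qquad u_n=\langle x_n,e\rangle.\tag{3.10}$$

We claim that $u_n\le R_n$ and $x_n\in\operatorname{span}\{e,e_1,\dots,e_{n-1}\}$. This holds for $n=1$. Assume it for all $k\le n$. Then $\psi(u_k)\ge\sigma_k\ge t_k$, so $y_k-x_k=c_k(e+\eta_ke_k)$ with $0<c_k\le2\psi(u_k)$ and $s/2\le\eta_k\le1$. The $k$th cut is

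$$\langle z,e\rangle+\eta_k\langle z,e_k\rangle\ge h_k,\qquad h_k=u_k+\tfrac12c_k(1+\eta_k^2).$$

Since $u+2\psi(u)$ is increasing in $u$, we have $h_k\le R_k+2\sigma_k$. The point of least norm in $C_{n+1}$ is

$$x_{n+1}=ue+\sum_{k\le n}\frac{(h_k-u)_+}{\eta_k}e_k,\qquad\text{where }u=\sum_{k\le n}\frac{(h_k-u)_+}{\eta_k^2}.$$

If $u>R_{n+1}$, then (3.9) gives $u\le32/s^2=R_1$, a contradiction. This proves the claim. The points $x_n$ are distinct, since $x_n\notin C_{n+1}$.

Finally, put $\nu(x_n)=e_n$, and put $\nu(x)=0$ at all other points of $C$. Define

$$Tx=x+\psi(\langle x,e\rangle)\bigl(e+\nu(x)\bigr),\qquad A_ix=-\min\{1,(R_\infty+1-\langle x,e\rangle)_+\}\,e.$$

Then $T$ maps $C$ into $C$, the mapping $A_i$ is 1-inverse strongly monotone, and (1.3) agrees with (3.10).

To check that $T$ is nonspreading, let $f=Tx-x$, $f'=Ty-y$, $a=\psi(\langle x,e\rangle)$ and $b=\psi(\langle y,e\rangle)$. For all $x,y\in C$, we have $\langle\nu(x),x\rangle=0$ and $\langle\nu(x),y\rangle\ge0$. Therefore

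$$\langle x-y,f-f'\rangle\le(a-b)\langle x-y,e\rangle\le-4(a-b)^2.$$

Also, $\|f\|^2+\|f'\|^2-4\langle f,f'\rangle\le2(a-b)^2$. It follows that

$$\|Tx-Ty\|^2-\|x-y\|^2-2\langle f,f'\rangle\le-6(a-b)^2\le0,$$

and Lemma 2.2 applies. Here $\mathfrak F=\{x\in C:\langle x,e\rangle\ge R_\infty+1\}\ne\emptyset$, whereas $\langle x_n,e\rangle\le R_\infty$ for all $n$. □

Theorem 3.3 gives the exact condition when $\inf_nw_n^0>0$ and the other weights are nonincreasing. We have not determined the exact condition for arbitrary arrays $\{w_n^i\}$.

Lemma 2.6 also applies to resolvents with vanishing parameters.

**Corollary 3.4** *Let $A:H\to H$ be monotone and Lipschitz, with $A^{-1}0\ne\emptyset$. Let $C=H$ and $y_n=(I+\mu_nA)^{-1}x_n$, where $\mu_n>0$ and $\sum\mu_n=\infty$. Then the sequence given by (1.1) converges strongly to $P_{A^{-1}0}x_1$.*

*Proof* Lemma 2.5 applies with $F=A^{-1}0$. The cuts have the form in Lemma 2.6, with $g_n=Ay_n$ and $\tau_n=\mu_n\|Ay_n\|^2/2$. If $L>0$ is a Lipschitz constant of $A$, then $\|g_n-Ax_n\|\le2Ld_n$. Hence (2.3), with $B=A$ and $r_n=2d_n$, gives $\sum\mu_n\|Ay_n\|^2<\infty$. The common strong limit of $\{x_n\}$ and $\{y_n\}$ is therefore a zero of $A$, and Lemma 2.5 identifies it. □

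This condition is weaker than the one needed by the proximal point algorithm itself. For the rotation of the plane by $\pi/2$, that algorithm converges to zero from a nonzero point only if $\sum\mu_n^2=\infty$; compare [17].
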